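# Two Values versus Three: Equilibria of Large Random Games with Concave Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player minimization games whose $n\times n$ cells are drawn independently from a fixed distribution on finitely many outcomes. The players evaluate lotteries by continuous concave valuations, so an exact mixed equilibrium need not exist. We ask whether one exists with high probability (w.h.p.) as $n\to\infty$. Our main result is an impossibility theorem, which implies:

- A random zero-sum game with at least three cost values has w.h.p. no equilibrium under $\mathsf E+\gamma\cdot\mathsf{Var}$, for every $\gamma>0$ up to an explicit bound. The same holds for every smooth, strictly concave and strictly monotone valuation.

Existence results supply the other side:

- Let the costs $\mu_1,\mu_2$ be tie-free on at least three outcomes. Let each valuation be the expectation plus a sufficiently small positive multiple of a smooth, strictly concave risk term. Outside a nowhere dense set of distributions, an exact zero-one law holds. An equilibrium exists w.h.p. if $e^{-\alpha\mu_1}$ and $e^{-\beta\mu_2}$ are positively correlated for some $\alpha,\beta>0$. Otherwise, w.h.p. none exists.
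- A random 2-values game has w.h.p. an equilibrium for every concave valuation, except possibly in one explicit boundary case. For constant-sum games there is no exception.

## 1 Introduction

### 1.1 Motivation and Framework

Risk aversion is commonly modeled by a cost that is a concave function of the lottery a player faces. Mean-variance and pessimistic rank-dependent valuations are standard examples. Such a player may refuse to randomize, and Crawford [8] showed that a finite game may then have no mixed equilibrium.

Crawford's game has three cost values. Georgiou, Mavronicolas and Monien [11] showed that, for a large class of valuations, two values already suffice. Their counterexamples, like Crawford's, are carefully built matrices. They do not tell us whether a modeler who gives risk-averse players a large game should expect to lose Nash's theorem.

In this work, *we ask whether inexistence is the exception or the rule.* We fix a finite set $\Omega$ of outcomes, costs $\mu_1,\mu_2:\Omega\to\mathbb R$, and a distribution $\pi$ on $\Omega$. The random game $\mathsf G_n(\pi)$ has $n\times n$ independent cells with law $\pi$. For uniform $\pi$, this amounts to counting all games over $\Omega$. Two features make the question nontrivial:

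- Unless some outcome is best for both players, there is w.h.p. no pure equilibrium, since every row and column contains every outcome.
- The cost matrices are full of repeated entries, so genericity arguments do not exclude mixed equilibria.

### 1.2 Contribution in More Detail

Our main result is Theorem 4.1. It gives two conditions, *rigidity* of the valuation and *opposition* of its local costs, under which there is w.h.p. no equilibrium. For tie-free costs on at least three outcomes, it covers the following cases (Corollary 4.7):

- Zero-sum games under $\mathsf E+\gamma\cdot\mathsf{Var}$, when $0<\gamma\,(\max\mu_1-\min\mu_1)\le\frac12$.
- Zero-sum games, and more generally games with negatively quadrant dependent costs, under every smooth, strictly concave, strictly monotone valuation.

The proof has two parts. On a large support, the players' indifference conditions form an overdetermined linear system. On a small support, they require a submatrix too atypical to occur anywhere in the game.

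We also prove three results on existence:

- For any concave valuation, an inequality between three relative entropies yields w.h.p. an equilibrium with supports of size $\Theta(\log n)$ (Theorem 5.1).
- For tie-free costs on at least three outcomes, and slight, smooth, strictly concave risk aversion, Theorems 4.1 and 5.1 meet. We define an explicit index $K(\mu_1,\mu_2)$. The probability of an equilibrium tends to $1$ if $K>0$ and to $0$ if $K<0$ (Theorem 5.2). The criterion does not depend on the form of the risk term.
- Consider 2-values games with costs $a<b$, where player $k$ minimizes a concave function $\mathsf F_k$ of her probability of cost $a$. Let $\rho_k$ be that probability under $\pi$. An equilibrium exists w.h.p. if $(b,b)$ is not an outcome, or if $\max_k\mathsf F_k(\rho_k)\ne b$ (Theorem 5.3).

For example, take a uniformly random zero-sum game under $\mathsf E+\gamma\cdot\mathsf{Var}$. The limiting probability that it has an equilibrium is:

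| cost values | $\gamma=0$ | $0<\gamma\le\frac12$ | $\gamma>\frac32$ |
|---|---|---|---|
| $\{-1,1\}$ | 1 | 1 | 1 |
| $\{-1,0,1\}$ | 1 | 0 | 1 |

So once draws are allowed, arbitrarily slight risk aversion destroys all equilibria in almost all large games, while strong risk aversion restores them.

### 1.3 Other Related Work

Fiat and Papadimitriou [10] and Mavronicolas and Monien [17, 18] proved that deciding the existence of an equilibrium is $\mathcal{NP}$-hard for various risk-modeling valuations. These are worst-case results.

The closest result on typical games is due to Brautbar, Kearns and Syed [4]. They showed that, apart from degenerate games, a two-player game without a pure equilibrium has no risk-sensitive equilibrium. Our existence theorems show that this conclusion can fail for almost all games over a fixed finite set of outcomes. To our knowledge, that setting has not been analyzed before for concave valuations.

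Random games between expectation minimizers are well studied. Rinott and Scarsini [20] showed that dependence between the players' payoffs governs the number of pure equilibria. Berg and Weigt [3] studied mixed equilibria by methods of statistical mechanics. Small supports were found by Bárány, Vempala and Vetta [2] for continuous payoffs, and by Collevecchio *et al.* [5] for win-lose games. For zero-sum games, see [6, 12]. In all these works the existence of a mixed equilibrium is guaranteed in advance.

We use several known ideas. Local costs are Machina's local utility functions [16]. The row-by-row exposure in Section 4.1 follows Komlós [13], with a lemma of Odlyzko [19]. The random rounding in Section 4.2 is in the spirit of Althöfer [1]. The second moment computation in Section 5.1 resembles those for large-average submatrices [22]. The balanced blocks used there are large relatives of the winning pairs of [11].

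### 1.4 Paper Organization

Section 2 sets up the model. Section 3 introduces rigid valuations and opposed costs. Section 4 proves the impossibility theorem, and Section 5 proves the existence results. Section 6 lists what remains open.

## 2 Framework

### 2.1 Definitions and Preliminaries

Let $\Omega$ be a finite set of at least two *outcomes*, with *costs* $\mu_1,\mu_2:\Omega\to\mathbb R$. The costs are *tie-free* if each $\mu_k$ is injective. They are *zero-sum* if $\mu_2=-\mu_1$. In that case we identify outcomes with cost values, so zero-sum costs are tie-free.

Let $\Delta$ be the set of *lotteries* (probability distributions) on $\Omega$, and let $\delta_z$ be the point mass at $z$. We write $\langle f,L\rangle=\sum_z f(z)L(z)$.

A *game* is an array $Z\in\Omega^{n\times n}$. Player 1 chooses a distribution $p$ on the rows and player 2 a distribution $q$ on the columns. Their supports are $\sigma(p)$ and $\sigma(q)$. The profile $(p,q)$ induces the lotteries
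$$L_i=\sum_j q_j\,\delta_{Z_{ij}},\qquad L^j=\sum_i p_i\,\delta_{Z_{ij}},\qquad L=\sum_i p_iL_i=\sum_j q_jL^j .$$

A *concave valuation* is a pair $\mathsf V=(\mathsf V_1,\mathsf V_2)$ of continuous concave functions on $\Delta$ with $\mathsf V_k(\delta_z)=\mu_k(z)$. The profile is a *$\mathsf V$-equilibrium* if $L$ minimizes $\mathsf V_1$ over the convex hull of $L_1,\dots,L_n$, and minimizes $\mathsf V_2$ over the convex hull of $L^1,\dots,L^n$.

*Smooth* means continuously differentiable, up to and including the boundary of $\Delta$. Suppose $\mathsf V_k$ is smooth near $L$. The *local cost* $u_{k,L}:\Omega\to\mathbb R$ assigns to $z$ the derivative of $\mathsf V_k$ at $L$ in the direction $\delta_z-L$. A smooth valuation is *strictly monotone* if every $u_{k,L}$ is a strictly increasing function of $\mu_k$.

### 2.2 Simple Properties

Part (ii) of the next lemma is the Optimal-Value property of [17].

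**Lemma 2.1.** *Let $\mathsf V$ be a concave valuation.*

1. *A profile is a $\mathsf V$-equilibrium if and only if $\mathsf V_1(L)\le\mathsf V_1(L_i)$ and $\mathsf V_2(L)\le\mathsf V_2(L^j)$ for all $i,j$.*
2. *At an equilibrium, $\mathsf V_1$ is constant on the convex hull of $\{L_i:i\in\sigma(p)\}$.*
3. *At an equilibrium where $\mathsf V_1$ is smooth near $L$, we have $\langle u_{1,L},L\rangle\le\langle u_{1,L},L_i\rangle$ for all $i$.*

*The last two parts hold symmetrically for player 2.*

**Proof.** (i) A concave function on a polytope attains its minimum at a vertex. (ii) $L$ lies in the relative interior of this hull, and a concave function that is minimized at such a point is constant. (iii) $\langle u_{1,L},L_i-L\rangle$ is the derivative of $\mathsf V_1$ in the feasible direction $L_i-L$. ∎

### 2.3 Random Games

Fix $\pi\in\Delta$ with $\pi_{\min}=\min_z\pi(z)>0$. The cells of $\mathsf G_n(\pi)$ are independent with law $\pi$. For functions on $\Omega$, the symbols $\mathbb E$ and $\operatorname{Cov}$ refer to $\pi$.

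We put $\ell=\ln n$ and take $n$ large. "W.h.p." means with probability $1-o(1)$. The letters $c,C$ denote positive constants that are independent of $n$ and may change between occurrences.

The *type* of a sequence of outcomes is its empirical distribution. By Hoeffding's inequality, w.h.p.
$$\text{every row and column has type within }\sqrt{\ell/n}\text{ of }\pi\text{ in each coordinate.}\tag{1}$$
On this event, a player who plays uniformly obtains the lottery $\pi+o(1)$, whatever her opponent does. So every equilibrium has $\mathsf V_k(L)\le\mathsf V_k(\pi)+o(1)$ for both $k$. Define the set of *acceptable* lotteries
$$\mathcal A=\{L\in\Delta:\ \mathsf V_1(L)\le\mathsf V_1(\pi),\ \mathsf V_2(L)\le\mathsf V_2(\pi)\}.$$
Continuity and compactness give:

**Lemma 2.2.** *For every neighborhood $\mathcal A'$ of $\mathcal A$ in $\Delta$, w.h.p. the lottery of every $\mathsf V$-equilibrium of $\mathsf G_n(\pi)$ lies in $\mathcal A'$.*

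Let $D(L)=\sum_zL(z)\ln(L(z)/\pi(z))$. For $w:\Omega\to\mathbb R$ and $\alpha\ge0$, let
$$\varphi_w(\alpha)=-\ln\mathbb E\,e^{-\alpha w}.$$
We use three standard facts.

- **(F1)** [7, Ch. 11] The type of $t$ independent samples from $\pi$ lies in a closed set $\mathcal C$ with probability at most $(t+1)^{|\Omega|}\exp(-t\min_{\mathcal C}D)$. If $dL$ is integral, then $d$ independent samples from $L$ have type $L$ with probability at least $(d+1)^{-|\Omega|}$.
- **(F2)** (Gibbs' inequality) $D(L)\ge-\ln\mathbb Ee^{-f}-\langle f,L\rangle$, with equality when $L$ is proportional to $\pi e^{-f}$.
- **(F3)** [9, 21] Take $m$ independent Bernoulli variables with a fixed parameter in $(0,1)$. A linear combination of them with nonzero coefficients takes any given value with probability at most $C/\sqrt m$.

## 3 Rigid Valuations and Opposed Costs

### 3.1 Definitions

The first definition says that indifference imposes at least two linear conditions, and the same ones for both players.

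**Definition 3.1 (Rigid Valuation).** A concave valuation is *rigid* if it is smooth on a neighborhood of $\mathcal A$ and there is a linear space $\mathcal F$ of functions on $\Omega$ such that:

1. $\mathcal F$ contains the constants, and $\dim\mathcal F\ge3$.
2. $\mathcal F$ contains both players' local costs at every lottery in that neighborhood.
3. If $\mathsf V_1$ or $\mathsf V_2$ is constant on a segment $[L,L']$, then $\langle f,L\rangle=\langle f,L'\rangle$ for all $f\in\mathcal F$.

The second definition measures conflict. Let $w:\Omega\to\mathbb R$ have a unique minimizer, and put $\hat w=w-\min w$. Define
$$w^{[0]}=\hat w,\qquad w^{[\alpha]}=\frac{1-e^{-\alpha\hat w}}{1-e^{-\alpha}}\quad(0<\alpha<\infty),\qquad w^{[\infty]}=\mathbf 1[\hat w>0].$$

**Definition 3.2 (Opposed Costs).** For functions $u,v$ with unique minimizers, let
$$K(u,v)=\max_{\alpha,\beta\in[0,\infty]}\operatorname{Cov}\big(u^{[\alpha]},v^{[\beta]}\big).$$
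A pair $(u,v)$ is *opposed* if both functions have unique minimizers and $K(u,v)<0$.

The function $w^{[\alpha]}$ is jointly continuous in $\alpha\in[0,\infty]$ and $w$. So the maximum is attained and $K$ is continuous. In particular, the opposed pairs form an open set, which is invariant under adding constants. Moreover,
$$K(u,v)>0\iff\operatorname{Cov}(e^{-\alpha u},e^{-\beta v})>0\ \text{ for some }\alpha,\beta\in(0,\infty).\tag{2}$$

### 3.2 Examples

In this subsection the costs are tie-free and $|\Omega|\ge3$.

**Strictly concave valuations.** Every smooth, strictly concave valuation is rigid, with $\mathcal F=\mathbb R^\Omega$.

An example is the rank-dependent valuation [23]. Let $m_1<\dots<m_r$ be the values of $\mu_k$. Let $\omega$ be smooth and strictly concave on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$. Put
$$\mathsf V_k(L)=m_1+\sum_{h<r}(m_{h+1}-m_h)\,\omega\big(L[\mu_k>m_h]\big).$$
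This is strictly concave because the tail probabilities determine $L$. It is strictly monotone if $\omega'>0$. The choice $\omega(y)=y+\gamma y(1-y)$ gives the choice-acclimating loss aversion of Kőszegi and Rabin [14].

**The valuation $\mathsf{EVar}^\gamma=\mathsf E+\gamma\cdot\mathsf{Var}$, with $\gamma>0$.** Up to an additive constant, the local cost is
$$\mu_k+\gamma\big(\mu_k-\langle\mu_k,L\rangle\big)^2.\tag{3}$$
Along a segment $[L,L']$, the variance has second derivative $-2\langle\mu_k,L-L'\rangle^2$. So if the valuation is constant on the segment, then so is the mean, and hence so is the second moment.

Thus $\mathsf{EVar}^\gamma$ is rigid whenever $\operatorname{span}(1,\mu_1,\mu_1^2)=\operatorname{span}(1,\mu_2,\mu_2^2)$. This holds for zero-sum costs, and it holds when $|\Omega|=3$.

**The valuation $\mathsf{ESD}^\gamma=\mathsf E+\gamma\cdot\mathsf{SD}$, with $\gamma>0$.** This is smooth away from point masses. Its local cost is (3) with $\gamma$ replaced by $\gamma/(2\,\mathsf{SD}(L))$.

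If it is constant on a segment, then $\mathsf{SD}$ is affine there, so $\mathsf{Var}$ is convex there. As before, the first two moments are then constant. So $\mathsf{ESD}^\gamma$ is rigid for zero-sum costs, provided $\mathcal A$ contains no point mass.

### 3.3 Properties

The costs are *negatively quadrant dependent* [15] if
$$\pi[\mu_1>x,\ \mu_2>y]\le\pi[\mu_1>x]\;\pi[\mu_2>y]\quad\text{for all }x,y.$$
Zero-sum costs have this property for every $\pi$, since the two events either are disjoint or cover $\Omega$.

**Lemma 3.1.** *Let the costs be tie-free and negatively quadrant dependent. If $u$ and $v$ are strictly increasing functions of $\mu_1$ and $\mu_2$ respectively, then $(u,v)$ is opposed.*

**Proof.** Let $z_k$ minimize $\mu_k$. Each $u^{[\alpha]}$ is a nonnegative combination of the indicators $\mathbf 1[\mu_1>x]$, with a positive coefficient on $\mathbf 1[z\ne z_1]$. The same holds for $v^{[\beta]}$, with $\mu_2$ and $z_2$.

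All covariances between the two families of indicators are nonpositive. This forces $z_1\neq z_2$. The covariance of the two distinguished indicators is then $-\pi(z_1)\pi(z_2)<0$. ∎

The next lemma supplies the strict gain in the impossibility proof. It mixes a little of the opponent's cost into each player's cost.

**Lemma 3.2.** *Let $\mathcal K$ be a compact set of opposed pairs. There are $\varepsilon,c_1>0$ such that, for every $(u,v)\in\mathcal K$, the functions*
$$\tilde u=u+\varepsilon(v-\mathbb Ev),\qquad\tilde v=v+\varepsilon(u-\mathbb Eu)$$
*satisfy, for all $\alpha,\beta\ge0$,*
$$\mathbb E\exp\big(\varphi_{\tilde u}(\alpha)-\alpha\tilde u+\varphi_{\tilde v}(\beta)-\beta\tilde v\big)\le1,\tag{4}$$
$$\varphi_{\tilde u}(\alpha)\ge\varphi_u(\alpha)+c_1\alpha\min(\alpha,1),\qquad\varphi_{\tilde v}(\beta)\ge\varphi_v(\beta)+c_1\beta\min(\beta,1).\tag{5}$$

**Proof.** Write $u_\tau=u+\tau(v-\mathbb Ev)$ and $v_\tau=v+\tau(u-\mathbb Eu)$. By compactness, we can choose $\varepsilon,c_1>0$ such that $K(u_\tau,v_{\tau'})\le-2c_1$ for all $\tau,\tau'\in[0,\varepsilon]$ and all $(u,v)\in\mathcal K$. Then $\operatorname{Cov}(e^{-\alpha\tilde u},e^{-\beta\tilde v})\le0$, which is (4).

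For (5), let $\alpha>0$ and $w=u_\tau$. Then
$$\frac{\partial}{\partial\tau}\varphi_{u_\tau}(\alpha)=\alpha\,\frac{\operatorname{Cov}(e^{-\alpha\hat w},v)}{\mathbb Ee^{-\alpha\hat w}}=-\alpha(1-e^{-\alpha})\frac{\operatorname{Cov}(w^{[\alpha]},v^{[0]})}{\mathbb Ee^{-\alpha\hat w}}\ge c_1\alpha\min(\alpha,1).$$
Here we used $\mathbb Ee^{-\alpha\hat w}\le1$ and $1-e^{-\alpha}\ge\frac12\min(\alpha,1)$. Integrate over $[0,\varepsilon]$, argue symmetrically for $v$, and rename $\varepsilon c_1$ as $c_1$. ∎

## 4 Inexistence of Equilibria

We show:

**Theorem 4.1.** *Let $\mathsf V$ be rigid, and let $(u_{1,L},u_{2,L})$ be opposed for every $L\in\mathcal A$. Then w.h.p. $\mathsf G_n(\pi)$ has no $\mathsf V$-equilibrium.*

**Proof.** Choose a compact neighborhood $\mathcal A'$ of $\mathcal A$ on which the local costs are continuous, lie in $\mathcal F$, and are opposed. Let
$$\mathcal K=\{(u_{1,L},u_{2,L}):L\in\mathcal A'\}.$$
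By Lemmas 2.1 and 2.2 and rigidity, w.h.p. every equilibrium satisfies the following for some $(u,v)\in\mathcal K$, where $S=\sigma(p)$ and $T=\sigma(q)$:

- **(E1)** $\langle f,L_i\rangle=\langle f,L^j\rangle=\langle f,L\rangle$ for all $i\in S$, $j\in T$ and $f\in\mathcal F$.
- **(E2)** $\langle u,L\rangle\le\langle u,L_i\rangle$ and $\langle v,L\rangle\le\langle v,L^j\rangle$ for all rows $i$ and columns $j$.

Propositions 4.2 and 4.3 below show that w.h.p. no such profile exists. ∎

We write $s=|S|$ and $t=|T|$. The hypotheses are symmetric in the two players, so in both propositions it suffices to treat the case $t\le s$.

### 4.1 Large Supports

**Proposition 4.2.** *W.h.p. no profile with $\min(s,t)\ge n^{0.9}$ satisfies (E1).*

**Proof.** Choose $g\in\mathcal F$ and outcomes $z,z'$ with $g(z)\ne g(z')$. Since $\dim\mathcal F\ge3$, there is a nonconstant $f\in\mathcal F$ with $f(z)=f(z')$.

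Discard rows of $S$ until $|S|=t$. By (E1), the system
$$\sum_{j\in T}f(Z_{ij})\,q_j=\xi,\qquad\sum_{j\in T}g(Z_{ij})\,q_j=\zeta\qquad(i\in S)$$
has a solution $(q,\xi,\zeta)\in\mathbb R^{t+2}$ with all $q_j\ne0$. Call a vector with all $q_j\neq0$ *full*. We bound the probability of a full solution for a fixed $t\times t$ block, revealing the block in two stages.

**(1) The $f$-equations.** Reveal each cell, except that we do not distinguish $z$ from $z'$. Call the cells with one of these two outcomes *open*. The matrix $(f(Z_{ij}))$ is now known.

Call a row *rich* if it has at least $\pi_{\min}t$ open cells. A row fails to be rich with probability at most $e^{-ct}$. So at least $7t/8$ rows are rich, except with probability $e^{-ct^2}$.

A $d$-dimensional subspace of $\mathbb R^t$ is a graph over some $d$ coordinates. Since $f$ is nonconstant, a row of $(f(Z_{ij}))$ lies in a given such subspace with probability at most $(1-\pi_{\min})^{t-d}$. If the matrix has rank below $7t/8$, then at least $t/8$ rows lie in the span of their predecessors, and these spans have codimension at least $t/8$. This has probability at most $2^t(1-\pi_{\min})^{t^2/64}$.

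So, except with probability $e^{-ct^2}$, there are at least $7t/8$ rich rows, and the solution space $U$ of the $f$-equations has dimension at most $t/8+2$.

**(2) The $g$-equations.** Reveal the open cells of the rich rows, one row at a time. After each row, intersect $U$ with the solution space of that row's $g$-equation. Call a step *idle* if $U$ contains a full vector and the step leaves $U$ unchanged.

Before a step, fix a full vector of $U$ if there is one. For the step to be idle, this vector must satisfy the new equation. By (F3), applied to the open cells of the row, the conditional probability of this is at most $C/\sqrt t$.

If the whole system has a full solution, then every step is idle or lowers $\dim U$. So at least $7t/8-t/8-2\ge0.7\,t$ steps are idle. This has probability at most
$$2^t\,(C/\sqrt t)^{0.7t}\le C^t\,n^{-0.315\,t}.$$

There are at most $(en/t)^{2t}\le e^{2t}n^{0.2t}$ blocks of size $t\times t$. The union bound over all blocks and all $t\ge n^{0.9}$ gives $o(1)$. ∎

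### 4.2 Small Supports

**Proposition 4.3.** *W.h.p. no profile with $\min(s,t)\le n^{0.9}$ satisfies (E1) and (E2) for any $(u,v)\in\mathcal K$.*

The idea is as follows. A row of $S$ is the best of all $n$ rows for player 1, which already makes it rare. By (E1), it must also be acceptable to player 2. Since the costs are opposed, this makes it rarer by a further power of $n$. The freedom to choose $S$ and $T$ cannot pay for that.

**Scores.** Take $\tilde u,\tilde v$ from Lemma 3.2. Choose a set $\mathcal N\subseteq\mathcal K$ that is $1/n$-dense in the maximum norm, with $|\mathcal N|\le n^{C_0-3}$ for a constant $C_0$. Below, $w$ ranges over the bounded set of all functions $u,v,\tilde u,\tilde v$.

For a nonempty set $T$ of $t$ columns and a nonnegative vector $x=(x_j)_{j\in T}$, define
$$\Gamma_i^w(x)=\sum_{j\in T}\big[\varphi_w(x_j)-x_jw(Z_{ij})\big],$$
$$H_w(x)=\sum_{j\in T}\big[\varphi_w(x_j)-x_j\varphi_w'(x_j)\big],\qquad W(x)=\sum_{j\in T}x_j\min(x_j,1).$$
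We call $\Gamma^w_i(x)$ the *score* of row $i$. The score $\bar\Gamma_j^w(y)$ of column $j$, for a vector $y$ on a set $S$ of rows, is defined symmetrically.

Let $\pi_\alpha=\pi e^{\varphi_w(\alpha)-\alpha w}$. Under $\pi_\alpha$, the function $w$ has mean $\varphi_w'(\alpha)$ and variance $-\varphi_w''(\alpha)$.

The function $\varphi_w(\alpha)-\alpha\varphi_w'(\alpha)$ equals $D(\pi_\alpha)$. It vanishes at $0$, is at most $\ln(1/\pi_{\min})$, and has derivative in $[0,C\alpha]$. Hence
$$0\le H_w(x)\le C\min\big(W(x),t\big).\tag{6}$$
The variance of $\alpha w$ under $\pi_\alpha$ is at most $C\alpha^2$. It is also at most $\mathbb E[(\alpha\hat w)^2e^{-\alpha\hat w}]/\pi_{\min}\le C$. Hence
$$\operatorname{Var}_{\pi_\alpha}(\alpha w)\le C\min(\alpha,1)^2.\tag{7}$$

**The grid.** For $B\ge1$, the bound $W(x)\le B$ implies $\|x\|_2\le B$. Call $x$ a *grid vector* if $W(x)\le2\ell^{6/5}$ and its entries are multiples of $h=1/(\ell^2\sqrt t)$. Such a vector has $\|x\|_1/h\le2t\,\ell^{16/5}$. So there are at most $\ell^{4t}$ grid vectors on $T$.

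We prove three lemmas. The first two also hold with rows and columns interchanged.

**Lemma 4.4.** *For every game and every $x\ge0$ on $T$ with $W(x)\le\ell^{6/5}$, there is a grid vector $x'$ on $T$ such that, for all $w$ and all rows $i$,*
$$|H_w(x)-H_w(x')|\le C\qquad\text{and}\qquad|\Gamma^w_i(x)-\Gamma^w_i(x')|\le C.$$

**Proof.** Round each $x_j$ independently to an adjacent multiple of $h$, preserving its expectation. For a row $i$ and an outcome $z$, Hoeffding's inequality gives
$$\Pr\Big[\,\Big|\sum_j(x_j'-x_j)\mathbf 1[Z_{ij}=z]\Big|>1\Big]\le2e^{-2/(th^2)}=2e^{-2\ell^4}.$$
Fix a rounding for which none of these $n|\Omega|$ events occurs. Then $\sum_j(x'_j-x_j)(w(Z_{ij})-\mathbb Ew)=O(1)$ for all $i$ and $w$.

Let $\psi$ be any of the functions
$$\alpha\min(\alpha,1),\qquad\varphi_w(\alpha)-\alpha\varphi_w'(\alpha),\qquad\varphi_w(\alpha)-\alpha\,\mathbb Ew.$$
Each has one-sided derivatives of absolute value at most $C\alpha$. Therefore
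$$\sum_j|\psi(x'_j)-\psi(x_j)|\le Ch\sum_j(x_j+h)\le C\big(h\sqrt t\,\|x\|_2+th^2\big)=o(1).$$
The three choices of $\psi$ show, in order, that $x'$ is a grid vector, that $H_w$ changes by $o(1)$, and that each score changes by $O(1)$. ∎

**Lemma 4.5.** *W.h.p. the following holds for all $(u,v)\in\mathcal N$, all $T$, and all grid vectors $x$ on $T$ with $H_u(x)\le\ln(n/t)-\ell^{2/3}$. Some row $i$ has*
$$\Gamma_i^u(x)\ge H_u(x)-\ell^{2/3}.$$

**Proof.** Fix $u$, $T$ and $x$. The score of a row is the log-likelihood ratio of $\prod_{j\in T}\pi_{x_j}$ with respect to $\prod_{j\in T}\pi$. Under the former law it has mean $H_u(x)$. By (7), its variance is at most $CW(x)=O(\ell^{6/5})$. By Chebyshev's inequality, it lies within $\frac12\ell^{2/3}$ of its mean with probability at least $\frac12$.

Under the true law, the same event therefore has probability at least
$$\tfrac12\exp\big(-H_u(x)-\tfrac12\ell^{2/3}\big)\ge\frac t{2n}\exp\big(\tfrac12\ell^{2/3}\big)\ge\frac{t\ell^2}n .$$
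The rows are independent, so all of them fail with probability at most $e^{-t\ell^2}$. Finally, $|\mathcal N|\sum_{t\ge1}(n\ell^4)^te^{-t\ell^2}=o(1)$. ∎

**Lemma 4.6.** *W.h.p., for all $(u,v)\in\mathcal N$, all nonempty $S,T$, and all grid vectors $x$ on $T$ and $y$ on $S$,*
$$\sum_{i\in S}\Gamma_i^{\tilde u}(x)+\sum_{j\in T}\bar\Gamma_j^{\tilde v}(y)\le s\ln\frac ns+t\ln\frac nt+5(s+t)\ln\ell+C_0\ell.\tag{8}$$

**Proof.** The left side is the sum, over the independent cells of $S\times T$, of
$$\varphi_{\tilde u}(x_j)-x_j\tilde u(Z_{ij})+\varphi_{\tilde v}(y_i)-y_i\tilde v(Z_{ij}).$$
By (4), the exponential of this sum has expectation at most $1$.

For given $s$ and $t$, there are at most $n^{C_0-3}(en/s)^s(en/t)^t\ell^{4(s+t)}$ choices of $(u,v,S,T,x,y)$. By Markov's inequality, some choice violates (8) with probability at most $n^{-3}$. Now sum over $s,t\le n$. ∎

**Proof of Proposition 4.3.** Assume (1) and the conclusions of Lemmas 4.5 and 4.6. Suppose that a profile with $t\le s$ and $t\le n^{0.9}$ satisfies (E1) and (E2). Replace $(u,v)$ by a nearest pair in $\mathcal N$. Then (E2) still holds up to an error of $2/n$. Condition (E1) applies to the new $u$ and $v$, as they lie in $\mathcal F$.

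*Claim.* There is a constant $c_2\in(0,1)$ such that, whenever $t\le n^{0.95}$, some grid vector $x'$ on $T$ satisfies
$$\Gamma_i^{\tilde u}(x')\ge\ln\frac nt+c_2\ell+\frac{C_0\ell}t\qquad\text{for all }i\in S.\tag{9}$$
The symmetric statement holds for the columns whenever $s\le n^{0.95}$.

To prove the claim, let $\theta>0$ be the least number for which $x=\theta q$ satisfies
$$H_u(x)=\ln(n/t)-2\ell^{2/3}\qquad\text{or}\qquad W(x)=\ell^{6/5}.$$
Both functions are continuous in $\theta$ and vanish at $0$, and $W$ is unbounded. So $\theta$ exists, and neither quantity exceeds its target. We have $\theta=\|x\|_1\le\sqrt t\,\ell^{6/5}$, and hence $\theta\sqrt{\ell/n}=o(1)$.

Let $x'$ be given by Lemma 4.4. Lemma 4.5 applies to $x'$, so some row has $\Gamma_i^u(x)\ge H_u(x)-2\ell^{2/3}$. Now
$$\Gamma_i^u(x)=\sum_j\varphi_u(x_j)-\theta\langle u,L_i\rangle.$$
By (E1) and (E2), the rows of $S$ maximize this score up to $o(1)$. Therefore
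$$\Gamma_i^u(x)\ge H_u(x)-2\ell^{2/3}-o(1)\qquad(i\in S).$$

Next we apply (E1) to the *opponent's* cost $v$. Averaging (E2) over all $n$ columns and using (1), we get, for $i\in S$,
$$\langle v,L_i\rangle=\langle v,L\rangle\le\frac1n\sum_{j=1}^n\langle v,L^j\rangle+\frac2n\le\mathbb Ev+C\sqrt{\ell/n}.$$
Together with (5), this gives, for $i\in S$,
$$\Gamma_i^{\tilde u}(x)=\Gamma_i^u(x)+\sum_j\big[\varphi_{\tilde u}(x_j)-\varphi_u(x_j)\big]-\varepsilon\theta\big(\langle v,L_i\rangle-\mathbb Ev\big)\ge\Gamma_i^u(x)+c_1W(x)-o(1).$$
Passing to $x'$, we obtain
$$\Gamma_i^{\tilde u}(x')\ge H_u(x)+c_1W(x)-3\ell^{2/3}\qquad(i\in S).$$

If $W(x)=\ell^{6/5}$, the right side exceeds $(C_0+2)\ell$, and (9) follows. Otherwise $H_u(x)=\ln(n/t)-2\ell^{2/3}\ge\ell/25$. Then (6) gives $W(x)\ge c\ell$ and $t\ge c\ell$, and (9) follows for a small enough $c_2$. The argument did not use $t\le s$, so it also applies to the columns. This proves the claim.

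We now distinguish two cases.

**(1) $s\le n^{0.95}$.** Apply the claim to both rows and columns. The left side of (8) is then at least
$$s\ln(n/t)+t\ln(n/s)+c_2s\ell+C_0\ell.$$
So (8) yields $(s-t)\ln(s/t)+c_2s\ell\le10\,s\ln\ell$. The first term is nonnegative, so this is false for large $n$.

**(2) $s>n^{0.95}$.** Apply the claim to the rows, and take $y=0$. Then (8) yields $c_2s\ell\le t\ell+10\,s\ln\ell$. Since $t\le n^{-0.05}s$, this is also false. ∎

### 4.3 Consequences

**Corollary 4.7.** *Let the costs be tie-free and $|\Omega|\ge3$. In each of the following cases, w.h.p. $\mathsf G_n(\pi)$ has no $\mathsf V$-equilibrium.*

1. *The costs are negatively quadrant dependent, and $\mathsf V$ is smooth, strictly concave and strictly monotone.*
2. *The costs are zero-sum, $\mathsf V=\mathsf{EVar}^\gamma$, and $0<\gamma\,(\max\mu_1-\min\mu_1)\le\frac12$.*
3. *The costs are zero-sum, $\mathbb E\mu_1$ is not a value of $\mu_1$, $\mathsf V=\mathsf{ESD}^\gamma$, and $\gamma>0$ is sufficiently small.*

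**Proof.** We use Theorem 4.1, Lemma 3.1 and Section 3.2. It remains to check that, on $\mathcal A$, each local cost exists and is strictly increasing in $\mu_k$. In case (i) this is assumed.

In case (ii), let $m=\langle\mu_k,L\rangle$. Between two cost values $x<x'$, the function (3) increases by
$$(x'-x)\big(1+\gamma(x+x'-2m)\big).\tag{10}$$
This is positive because $x+x'-2m>-2(\max\mu_1-\min\mu_1)$.

In case (iii), every $L\in\mathcal A$ has $|\langle\mu_1,L\rangle-\mathbb E\mu_1|\le\gamma\,\mathsf{SD}(\pi)$. For small $\gamma$, the mean of $L$ is therefore at distance at least some $c>0$ from every cost value, with $c$ independent of $\gamma$. Hence $\mathsf{SD}(L)\ge c$ on $\mathcal A$. Now (10) applies with $\gamma/(2\,\mathsf{SD}(L))$ in place of $\gamma$. ∎

For the uniform distribution on $\{-1,0,1\}$, the bound in (ii) can be improved to $\gamma\le\frac12$. Indeed, every $L\in\mathcal A$ then has $|m|\le\frac23\gamma\le\frac13$. So $x+x'-2m\ge-\frac53$, and (10) is positive.

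## 5 Existence of Equilibria

We first give a sufficient condition that applies to every concave valuation. We then show that it matches Theorem 4.1 under slight risk aversion. Finally, we treat 2-values games.

### 5.1 Balanced Blocks

For a lottery $L$, define
$$I_k(L)=\min\{D(L'):\ \mathsf V_k(L')\le\mathsf V_k(L)\}.$$
Thus $D(L)$ measures how rare a block of type $L$ is. The quantity $I_k(L)$ measures how rare a competing strategy of player $k$ is.

**Theorem 5.1.** *Let $\mathsf V$ be a concave valuation. Suppose that some lottery $L$ satisfies*
$$D(L)<I_1(L)+I_2(L).$$
*Then w.h.p. $\mathsf G_n(\pi)$ has a $\mathsf V$-equilibrium in which each player mixes uniformly over $\Theta(\log n)$ strategies.*

**Proof.** The function $D$ is continuous, and each $I_k$ is lower semicontinuous by compactness. So we may take $L$ rational and of full support. Write $D=D(L)$.

Since $I_k(L)\le D$, both $I_k(L)$ are positive. Choose $0<J_k<I_k(L)$ with $J_1+J_2=D+3\eta$ for some $\eta>0$. Choose $d\sim\sqrt\ell$ with $dL$ integral. Choose multiples $t\sim\ell/J_1$ and $s\sim\ell/J_2$ of $d$.

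Call an $s\times t$ array *balanced* if every row and every column has type $L$.

**(1) Balanced arrays are not too rare.** Let $\Pr_L$ denote probability when the cells are independent with law $L$. Split the columns into groups of size $d$. Split the rows into $d$ bands of $s/d$ rows each.

By (F1), with probability at least $(d+1)^{-|\Omega|st/d}$, every row has type $L$ inside every group. Condition on this event. The bands remain independent and identically distributed. Their law is invariant under rotating the columns cyclically inside each group.

The *profile* of a band lists how often each outcome occurs in each column. There are at most $M=(s+1)^{|\Omega|t}$ profiles, so some profile has probability at least $1/M$. With probability at least $M^{-d}$, band $r$ has this profile rotated by $r$ steps, for all $r=0,\dots,d-1$.

In that case, the count of $z$ in any column of the whole array equals the count of $z$ in one group of one band. That count is $sL(z)$, so the array is balanced. Hence
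$$\Pr\nolimits_L[\text{balanced}]\ge\exp\big(-O(\ell^{3/2}\ln\ell)\big)=e^{-o(\ell^2)}.$$

**(2) Good arrays.** For an array $P$, let $\lambda(P)$ be the sum of $\ln(L(z)/\pi(z))$ over its entries $z$. Put $c_0=1/(2\ln(1/\pi_{\min}))$.

Call a balanced array *good* if every $i\times j$ subarray $P$ with $i,j>c_0\ell$ has $\lambda(P)\le ij(D+\eta)$. Under $\Pr_L$, this last condition fails with probability at most $2^{s+t}e^{-c\ell^2}$, by Hoeffding's inequality. So $\Pr_L[\text{good}]=e^{-o(\ell^2)}$.

Every balanced array has $\lambda=stD$. So a given $s\times t$ block of $\mathsf G_n(\pi)$ is good with probability
$$\nu=e^{-stD-o(\ell^2)}.$$

**(3) The second moment.** Let $N$ be the number of good blocks. The fraction of pairs of blocks that share exactly $i$ rows and $j$ columns is at most $(C\ell^2/n)^{i+j}$.

If $ij=0$, the two blocks are independent. These pairs contribute at most $1$ to $\mathbb EN^2/(\mathbb EN)^2$.

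Now let $i,j\ge1$. Both blocks are good with probability at most $\nu\cdot\max_P\Pr[\text{good}\mid P]$. Here $P$ ranges over the contents of the overlap that can occur in a good array. There are two cases.

- If $\min(i,j)\le c_0\ell$, then $\Pr[\text{good}\mid P]\le\nu\,\pi_{\min}^{-ij}\le\nu\,n^{(i+j)/2}$. These pairs contribute at most $\sum_{i,j\ge1}(C\ell^2/\sqrt n)^{i+j}=o(1)$.
- If $i,j>c_0\ell$, we change measure from $\pi$ to $L$ on the cells outside the overlap. This gives
$$\Pr[\text{good}\mid P]\le e^{-stD+\lambda(P)}\le\nu\,e^{ij(D+\eta)+o(\ell^2)}.$$
Also, $(i+j)\ell\ge ij\,(\ell/t+\ell/s)=ij\,(D+3\eta-o(1))$. So each such $(i,j)$ contributes at most $e^{-\eta ij}$, and the total is $o(1)$.

Hence $\mathbb EN^2\le(1+o(1))(\mathbb EN)^2$. By Chebyshev's inequality, w.h.p. $N\ge\frac12\mathbb EN$.

**(4) Deviations.** Call a block $S\times T$ *spoiled* if one of the following holds:

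- Some row outside $S$ has a type $L'$ on $T$ with $\mathsf V_1(L')\le\mathsf V_1(L)$.
- Some column outside $T$ has a type $L'$ on $S$ with $\mathsf V_2(L')\le\mathsf V_2(L)$.

This event is independent of the contents of the block. By (F1), its probability is at most
$$n(t+1)^{|\Omega|}e^{-tI_1(L)}+n(s+1)^{|\Omega|}e^{-sI_2(L)}=o(1).$$
So the expected number of spoiled good blocks is $o(\mathbb EN)$. By Markov's inequality, w.h.p. some good block is not spoiled.

Let both players mix uniformly over such a block. Each of its rows and columns yields $L$, and every other strategy is worse. By Lemma 2.1(i), this is a $\mathsf V$-equilibrium. ∎

For example, take uniform zero-sum costs in $\{-1,0,1\}$ and $\mathsf{EVar}^\gamma$ with $\gamma>\frac32$. Let $L$ be the point mass with $\mu_1=1$. It is the unique minimizer of $\mathsf V_2$, so $I_2(L)=D(L)$. Also $\mathsf V_1(\pi)=\frac23\gamma>1=\mathsf V_1(L)$, so $I_1(L)>0$. Hence an equilibrium exists w.h.p.

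### 5.2 Slight Risk Aversion

Combining Theorems 4.1 and 5.1, we obtain the zero-one law.

**Theorem 5.2.** *Let the costs be tie-free, $|\Omega|\ge3$, and $K(\mu_1,\mu_2)\ne0$. Let $\mathsf R_1,\mathsf R_2$ be smooth, strictly concave functions on $\Delta$ that vanish at point masses. If $|\Omega|=3$, we also allow $\mathsf R_k$ to be the variance of $\mu_k$ for both players. Put*
$$\mathsf V_k^\gamma(L)=\langle\mu_k,L\rangle+\gamma\,\mathsf R_k(L).$$
*There is $\gamma_0>0$, depending on $\pi$, the costs and $\mathsf R_1,\mathsf R_2$, such that for every fixed $\gamma\in(0,\gamma_0)$,*
$$\lim_{n\to\infty}\Pr\big[\mathsf G_n(\pi)\text{ has a }\mathsf V^\gamma\text{-equilibrium}\big]=\begin{cases}1&\text{if }K(\mu_1,\mu_2)>0,\\0&\text{if }K(\mu_1,\mu_2)<0.\end{cases}$$
*For fixed costs, the distributions $\pi$ with $K(\mu_1,\mu_2)=0$ form a nowhere dense set.*

**Proof.** We treat the three signs in turn.

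**(1) $K<0$.** The valuation is rigid by Section 3.2. Up to additive constants, its local costs are $\mu_k+O(\gamma)$, uniformly on $\Delta$. So they are opposed for small $\gamma$, and Theorem 4.1 applies.

**(2) $K>0$.** By (2), there are $\alpha,\beta>0$ with
$$\kappa:=\ln\mathbb Ee^{-\alpha\mu_1-\beta\mu_2}+\varphi_{\mu_1}(\alpha)+\varphi_{\mu_2}(\beta)>0.$$
Let $L$ be proportional to $\pi e^{-\alpha\mu_1-\beta\mu_2}$. If $\mathsf V_k^\gamma(L')\le\mathsf V_k^\gamma(L)$, then $\langle\mu_k,L'\rangle\le\langle\mu_k,L\rangle+O(\gamma)$. So (F2) gives
$$I_1(L)\ge\varphi_{\mu_1}(\alpha)-\alpha\langle\mu_1,L\rangle-O(\gamma),\qquad I_2(L)\ge\varphi_{\mu_2}(\beta)-\beta\langle\mu_2,L\rangle-O(\gamma).$$
The equality case of (F2) gives
$$D(L)=-\ln\mathbb Ee^{-\alpha\mu_1-\beta\mu_2}-\alpha\langle\mu_1,L\rangle-\beta\langle\mu_2,L\rangle.$$
Thus $I_1(L)+I_2(L)-D(L)\ge\kappa-O(\gamma)$. For small $\gamma$, Theorem 5.1 applies.

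**(3) $K=0$.** The index $K$ is continuous in $\pi$. So it suffices to find distributions with $K>0$ arbitrarily close to $\pi$.

Let $f=\mu_1^{[\alpha]}$ and $g=\mu_2^{[\beta]}$ attain the maximum. They are nonconstant and uncorrelated, so $1,f,g$ are linearly independent. For a small vector $\zeta$ with coordinate sum $0$, their covariance under $\pi+\zeta$ is
$$\big\langle(f-\mathbb Ef)(g-\mathbb Eg),\zeta\big\rangle-\langle f,\zeta\rangle\langle g,\zeta\rangle.$$
If the linear term is not identically zero, move slightly in a direction where it is positive. Otherwise, choose $\zeta$ with $\langle f,\zeta\rangle\langle g,\zeta\rangle<0$. In both cases the covariance becomes positive. ∎

**Example.** Take the cost pairs $(0,1-\tau)$, $(1-\tau,0)$ and $(1,1)$, with probabilities $\rho$, $\rho$ and $1-2\rho$, where $0<\tau<1$. Then
$$1-\mu_1^{[\alpha]}=(1,r,0),\qquad1-\mu_2^{[\beta]}=(r',1,0),$$
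where $r$ and $r'$ range over $[0,\tau]$. Their covariance is $\rho(r+r')-\rho^2(1+r)(1+r')$, which increases in both $r$ and $r'$.

So under $\mathsf{EVar}^\gamma$ with small $\gamma>0$, an equilibrium exists w.h.p. if $2\tau>\rho(1+\tau)^2$, and w.h.p. none exists if $2\tau<\rho(1+\tau)^2$. In particular, there is w.h.p. none for small $\tau>0$. At $\tau=0$ the game has two values, and the next theorem restores existence.

**Remark.** The sign of $K$ is not in general the sign of $\operatorname{Cov}(\mu_1,\mu_2)$. For the uniform distribution on $(0,1),(1,0),(2,100),(100,2)$, the covariance is negative, but $\operatorname{Cov}(\mu_1^{[\infty]},\mu_2^{[0]})>0$.

### 5.3 Two Values

We now take the setting of [11]. Let $a<b$ and $\Omega\subseteq\{a,b\}^2$, with $\mu_1,\mu_2$ the two coordinates. Let $\mathsf V_k(L)=\mathsf F_k(L[\mu_k=a])$, where $\mathsf F_k$ is continuous and concave on $[0,1]$, with $\mathsf F_k(0)=b$ and $\mathsf F_k(1)=a$. No monotonicity is assumed. Put $\rho_k=\pi[\mu_k=a]$.

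**Theorem 5.3.** *If $(b,b)\notin\Omega$, or if $\max\{\mathsf F_1(\rho_1),\mathsf F_2(\rho_2)\}\ne b$, then w.h.p. $\mathsf G_n(\pi)$ has a $\mathsf V$-equilibrium.*

**Proof.** By concavity, $\mathsf F_k\ge a$. So any cell $(a,a)$ is a pure equilibrium, and we may assume $(a,a)\notin\Omega$. If one player's cost is constant, there is also a pure equilibrium. So assume that $(a,b),(b,a)\in\Omega$.

Let $A_{ij}=\mathbf 1[\mu_1(Z_{ij})=a]$. Up to symmetry, three cases remain.

**(1) $\mathsf F_1(\rho_1)>b$.** Let player 1 play row 1. Let $q$ be uniform on the columns $j$ with $Z_{1j}=(b,a)$. W.h.p. there are at least $\rho_2n/2$ such columns.

The other rows are independent of $q$, so w.h.p. all of them have $(Aq)_i=\rho_1+o(1)$. Each of them then has value greater than $b$, whereas row 1 has value $b$. Player 2 has the least possible value $a$. By Lemma 2.1(i), this is an equilibrium.

**(2) $\mathsf F_k(\rho_k)<b$ for both $k$.** Let $(p,q)$ be a Nash equilibrium for the expected costs. Player 1 gets cost $a$ with probability $M=\max_i(Aq)_i$. By (1), $M\ge\rho_1-o(1)$.

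By continuity and concavity, $\mathsf F_1<b$ on an interval $[\rho_1-c,1]$. So $\mathsf F_1(M)<b$. For $x\in[0,M]$, concavity gives
$$\mathsf F_1(x)\ge\min\{\mathsf F_1(0),\mathsf F_1(M)\}=\mathsf F_1(M).$$
So player 1 cannot improve. The same argument applies to player 2.

**(3) $\Omega=\{(a,b),(b,a)\}$ and $\mathsf F_k(\rho_k)\le b$ for both $k$.** We first check that $\mathsf F_1$ is nonincreasing near $\rho_1$. If $\mathsf F_1$ exceeds $\mathsf F_1(\rho_1)$ somewhere on $[0,\rho_1)$, this follows from continuity and concavity. Otherwise $\mathsf F_1=b$ on $[0,\rho_1]$, and $\mathsf F_1$ is nonincreasing everywhere.

The game is constant-sum. Among the minimizers of $\max_i(Aq)_i$, let $q$ be the one of least Euclidean norm. Choose $p$ symmetrically. Then $(p,q)$ is a minimax pair. By (1), its value is $\rho_1+O(\sqrt{\ell/n})$.

We show that w.h.p. $(Aq)_i\ge\rho_1-o(1)$ for every row $i$. All rows then lie in the range where $\mathsf F_1$ is nonincreasing, so player 1 cannot improve. The argument for player 2 is symmetric.

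Let $q^{(i)}$ be defined like $q$, for the matrix with row $i$ deleted. Suppose that row $i$ does not attain the maximum at $q$. Then the two objective functions coincide near $q$. By convexity of the objective and of the norm, $q=q^{(i)}$. So it suffices to bound $(Aq^{(i)})_i$ from below for all $i$.

For given $i$ and $j$, let player 1 mix uniformly over the rows $i'\ne i$ with $A_{i'j}=1$. Against column $j$ she gets cost $a$ with probability $1$. By Hoeffding's inequality, against every other column she gets it with probability at least $\rho_1-C\sqrt{\ell/n}$. This holds w.h.p. for all $i$ and $j$ at once. Together with (1), it gives
$$\rho_1+C\sqrt{\ell/n}\ \ge\ \max_{i'\ne i}\big(Aq^{(i)}\big)_{i'}\ \ge\ \rho_1+(1-\rho_1)\,q^{(i)}_j-C\sqrt{\ell/n}.$$
So w.h.p. $\|q^{(i)}\|_2^2\le\|q^{(i)}\|_\infty\le n^{-1/3}$ for all $i$.

Finally, $q^{(i)}$ is independent of row $i$. By Hoeffding's inequality,
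$$\Pr\Big[\|q^{(i)}\|_2^2\le n^{-1/3}\ \text{ and }\ \big(Aq^{(i)}\big)_i<\rho_1-n^{-1/10}\Big]\le e^{-2n^{2/15}}.$$
A union bound over $i$ completes the proof. ∎

## 6 Conclusion

In the worst case, two cost values already suffice to destroy all equilibria [11]. In large random games, two and three values behave differently. With two values, inexistence is rare, except possibly in one boundary case. With three or more outcomes, rigid valuations and opposed costs make it the rule.

Our results concern exact equilibria. By (1), uniform play is w.h.p. an $o(1)$-approximate equilibrium for every concave valuation. The best achievable error as a function of $n$ remains to be determined.

Theorem 5.2 gives an exact criterion only for slight risk aversion and $K\ne0$. For stronger risk aversion, Theorems 4.1 and 5.1 leave a gap. For instance, we have not determined the limit for $\frac12<\gamma\le\frac32$ in the three-values example of Section 1.2. The boundary case of Theorem 5.3 is also open.

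Finally, the impossibility proof needs rigidity. It therefore does not cover conditional value-at-risk, which is piecewise linear. Nor does it cover $\mathsf{EVar}^\gamma$ for general costs on four or more outcomes, where a row's cost to the opponent need not be constant on the support.
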